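# A Square-Root Barrier for High-Probability Convergence in Distributed Quasi-Strongly Monotone Variational Inequalities with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping is often said to make heavy-tailed noise as harmless as light-tailed noise. We show that no method achieves this for quasi-strongly monotone variational inequalities. Consider $n$ workers with $L$-Lipschitz operators whose average is $\mu$-quasi-strongly monotone. Each worker draws one sample per round, and the noise has $\alpha$-th moment at most $\sigma^\alpha$, where $\sigma>0$ and $\alpha\in(1,2]$. Let $\kappa=L/\mu$ and $\Lambda=\ln(1/\beta)$. In unrestricted dimension, the number of rounds needed to reach squared distance $\varepsilon$ with probability $1-\beta$ is

$$
\kappa+\Big(1+\sqrt{\frac{\kappa}{n}}\Big)\Lambda+\frac{\Lambda}{n}\Big(\frac{\sigma^2}{\mu^2\varepsilon}\Big)^{\frac{\alpha}{2(\alpha-1)}}
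$$

up to logarithmic factors that depend on $\beta$ only through $\ln\Lambda$. Our main result is that the term $\sqrt{\kappa/n}\,\Lambda$ is necessary, even for additive Student noise of finite variance. This term is absent under bounded noise and has only a square-root speed-up in $n$. We also give a matching method for composite problems, which improves the term $\kappa\Lambda/\sqrt n+\Lambda^2$ of Gorbunov et al. (2024).

## 1 Introduction

High-probability analysis asks how much work makes a single run of a stochastic method reliable. Under heavy-tailed noise, clipping gives guarantees that are logarithmic in the failure probability $\beta$ (Nazin et al., 2019; Gorbunov et al., 2022; Sadiev et al., 2023). Gorbunov et al. (2024) extended such guarantees to composite and distributed problems by clipping the differences between samples and learned shifts. The statistical term of their bounds decreases as $1/n$.

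Their bounds also contain a product of the condition number and $\ln(1/\beta)$. For their extragradient method it is $\kappa\ln(1/\beta)/\sqrt n$. This term does not involve the noise level and has no linear speed-up. It has no counterpart under bounded noise, so it looks like a defect of clipping or of its analysis.

We show that this is only partly so. The factor $\kappa$ can be lowered to $\sqrt\kappa$. Up to logarithms, no method can lower it further or improve the factor $1/\sqrt n$.

### 1.1 Setup

**Notation.** The norm $\|\cdot\|$ is Euclidean, $B_R(x)$ is the closed ball, and $[m]=\{1,\dots,m\}$. We write $(t)_+=\max\{t,0\}$, $[t]_0^c=\min\{c,(t)_+\}$ and $\mathrm{clip}(x,\lambda)=\min\{1,\lambda/\|x\|\}x$. An empty maximum is $0$. Throughout,

$$
\kappa=\frac L\mu\ge1,\qquad \Lambda=\ln\frac1\beta,\qquad S=\Big(\frac{\sigma^2}{\mu^2\varepsilon}\Big)^{\frac{\alpha}{2(\alpha-1)}} .
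$$

Constants in $\mathcal O(\cdot)$ depend only on $\alpha$. A tilde also hides factors polylogarithmic in $\kappa$, $n$, $\Lambda$, $R^2/\varepsilon$ and $2+\mu^2\varepsilon/\sigma^2$. It never hides a power of $\Lambda$.

**Considered problems.** Let $F=\frac1n\sum_{i=1}^nF_i$ with $F_i:\mathbb R^d\to\mathbb R^d$, and let $\Psi$ be a known proper closed convex function. We seek $x^*$ with

$$
\langle F(x^*),x-x^*\rangle+\Psi(x)-\Psi(x^*)\ge0\quad\text{for all }x .
$$

A point $x^0\in\operatorname{dom}\Psi$ with $\|x^0-x^*\|\le R$ is given. The following conditions are understood to hold for all $x,x'\in\mathbb R^d$ and $i\in[n]$.

**Assumption 1.1 (noise).** A query to worker $i$ at $x$ returns a fresh independent sample $F_{\xi_i}(x)$ with mean $F_i(x)$ and $\mathbb E\|F_{\xi_i}(x)-F_i(x)\|^\alpha\le\sigma^\alpha$, where $\alpha\in(1,2]$.

**Assumption 1.2 (Lipschitzness).** $\|F_i(x)-F_i(x')\|\le L\|x-x'\|$.

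**Assumption 1.3 (quasi-strong monotonicity).** $\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2$.

Our hard instances also satisfy the next condition. Our method does not need it.

**Assumption 1.4 (star-cocoercivity).** $\|F_i(x)-F_i(x^*)\|^2\le L\langle F_i(x)-F_i(x^*),x-x^*\rangle$.

**Methods.** A method has a fixed budget of $K\ge1$ rounds. In each round it queries every worker once, possibly at different points. It knows all parameters and may be adaptive, randomized and computationally unbounded. It *solves* an instance if its output satisfies $\|\hat x-x^*\|^2\le\varepsilon$ with probability at least $1-\beta$. We always assume $\sigma>0$, $\varepsilon\le R^2/9$ and $\beta\le1/64$.

### 1.2 Our Contributions

- **A lower bound that couples confidence and conditioning.** Every method needs $\widetilde\Omega(\sqrt{\kappa/n}\,\Lambda)$ rounds under Assumptions 1.1–1.4. The bound therefore applies to both quasi-strongly monotone settings of Gorbunov et al. (2024).
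- **A matching method.** Under Assumptions 1.1–1.3, an anchored clipped extragradient method attains our lower bounds up to logarithms. Its guarantee does not depend on the heterogeneity $\zeta_*^2=\frac1n\sum_i\|F_i(x^*)\|^2$.
- **A separation of heavy and light tails.** At high confidence, finite-variance noise requires polynomially more rounds than bounded noise of the same size.

**Table 1.** Numbers of rounds, up to the factors hidden by a tilde. Assumption 1.1 is always made.

| Result | Assumptions | Rounds |
|---|---|---|
| clipped-SEG, $n=1$, $\Psi\equiv0$ (Sadiev et al., 2023) | 1.2, 1.3 | $\kappa\Lambda+S\Lambda$ |
| DProx-clipped-SGDA-shift (Gorbunov et al., 2024, Thm. G.4) | 1.3, 1.4 | $\big(\kappa+\frac{\zeta_*}{\sqrt n\mu R}\big)\Lambda+\frac{S\Lambda}n$ |
| DProx-clipped-SEG-shift (Gorbunov et al., 2024, Thm. H.4) | 1.2, 1.3 | $\kappa+\frac{\kappa\Lambda}{\sqrt n}+\Lambda^2+\frac{S\Lambda}n$ |
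| **Upper bound** (Theorem 2.3) | 1.2, 1.3 | $\kappa+\big(1+\sqrt{\kappa/n}\big)\Lambda+\frac{S\Lambda}n$ |
| **Lower bound** (Corollary 2.4) | 1.2, 1.3, 1.4 | $\kappa+\big(1+\sqrt{\kappa/n}\big)\Lambda+\frac{S\Lambda}n$ |

### 1.3 Closely Related Work

**High-probability upper bounds.** Gorbunov et al. (2022) analyzed clipped methods for variational inequalities with finite variance, and Sadiev et al. (2023) treated $\alpha<2$. The results of Gorbunov et al. (2024) in Table 1 are the best we know of for our setting. For minimization, Nguyen et al. (2023) removed the horizon from the logarithm.

**High-probability lower bounds.** Terms of the form $S\Lambda/n$ arise already in mean estimation (Devroye et al., 2016). Liu (2026), Zhang et al. (2026) and Nekrasova et al. (2026) prove confidence-dependent lower bounds for heavy-tailed convex optimization. These concern the statistical term. The term we identify persists when $\sigma$ is polynomially small.

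**Hardness of fixed points.** Our construction is related to query lower bounds for Brouwer fixed points (Hirsch et al., 1989; Rubinstein, 2016). Gao et al. (2024) show that three colors of a Sperner coloring can be hard to find, at a resolution exponentially small in the dimension. We need a different trade-off: polylogarithmically many active colors and a polylogarithmic Lipschitz constant. Appendix A credits further ingredients.

## 2 Main Results

**A discontinuous example.** Let $H=\{x\in\mathbb R^m:\sum_ix_i=0\}$ and $u_j=e_j-\frac1m\mathbf 1\in H$. The points $u_j$ form a regular simplex, and they will be the candidate solutions. Suppose a query $x$ is answered by $2x+mu_i$, where $x_i$ is a largest coordinate of $x$. Since $x_i\ge0$,

$$
\langle 2x+mu_i,\;x-u_j\rangle\ge\|x-u_j\|^2\quad\text{for every }j\ne i .
$$

So each answer of this decoy contradicts at most one candidate. After $K$ rounds, a typical candidate can explain everything by $K/m$ outliers. Under polynomial tails this has probability $\exp(-\widetilde{\mathcal O}(K/m))$, which suggests $K\gtrsim m\Lambda$.

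**Why smoothing is not enough.** Blending the answers near ties fails, because at the origin all $m$ coordinates tie. The difficulty is topological. By Brouwer's theorem, every continuous bounded perturbation of $2x$ has a zero, and repeated queries at a zero expose the decoy. Such points cannot be removed, so we hide them.

**Lemma 2.1 (sparse Lipschitz selection).** Let $Y=\{y\in[0,1]^m:\max_iy_i=1\}$, and let $m,K,s$ be positive integers with $2^s\ge4mK^2$. There is a random map $w:Y\to\mathbb R_+^m$ such that every realization satisfies, for all $y,y'\in Y$:

1. $\|w(y)\|_1\le1$, and $w_i(y)=0$ whenever $y_i=0$;
2. $w(y)$ has at most $4s^2$ nonzero entries;
3. $\|w(y)-w(y')\|_1\le272s^2\|y-y'\|_\infty$.

Moreover, for any randomized procedure making $K$ adaptive queries to $w$, with probability at least $3/4$ all its queries satisfy $\|w(y)\|_1\ge1/4$.

With this lemma we obtain our main result.

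**Theorem 2.2 (lower bound).** Let

$$
s=\lceil2\log_2(2\kappa\Lambda)\rceil,\qquad m=\Big\lfloor\frac{\sqrt{\kappa/n}}{81s}\Big\rfloor,
$$

and suppose $m\ge4$. There is a finite family of instances in dimension $m-1$, satisfying Assumptions 1.1–1.4 with $\Psi\equiv0$ and $\zeta_*=0$, such that any method solving all of them has

$$
K\ \ge\ \frac{m\Lambda}{64s^2\ln(2+L\sqrt\varepsilon/\sigma)}
\ =\ \Omega\left(\frac{\sqrt{\kappa/n}\;\Lambda}{\ln^3(\kappa\Lambda)\,\ln(2+L\sqrt\varepsilon/\sigma)}\right). \tag{1}
$$

All instances have the same additive noise law. It is symmetric, does not depend on the query, and has variance at most $\sigma^2$.

*Sketch of the proof.* We replace the largest coordinate in the example by the selection $w$. For each $j$ we then modify the decoy into a valid operator with solution $u_j$. At the queried points, the modification matters only when $w_j>0$. By sparsity this happens $\mathcal O(s^2K/m)$ times for a typical $j$, and a change of measure gives (1). See Appendix C.

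**A matching method.** The clipping level must exceed the distance between $F_i(x)$ and the shift. If a shift has to serve a ball of radius $R$, this forces $\lambda\gtrsim LR$. We instead use each shift only near an *anchor*, and re-estimate it when the iterate has moved by a distance $\rho$.

Let $\mathrm{med}(z_1,\dots,z_b)$ be a point $z_l$ that minimizes the radius of a ball centered at $z_l$ containing more than half of the points. One stage of **Anchored-clipped-SEG** sets $a_1=x^0$ and runs the following phases $t=1,\dots,N$.

1. Query all workers at $a_t$ for $b$ rounds. Let $h_i$ be the med of the replies of worker $i$, and let $h=\frac1n\sum_ih_i$.
2. Let $\gamma_t$ be the largest $\eta\in(0,\gamma]$ with $\|\mathrm{prox}_{\eta\Psi}(a_t-\eta h)-a_t\|\le2\rho$.
3. Starting from $x=a_t$, repeat the step $x\mapsto x^+$ given by
$$
\tilde x=\mathrm{prox}_{\gamma_t\Psi}\big(x-\gamma_tg(x)\big),\qquad x^+=\mathrm{prox}_{\gamma_t\Psi}\big(x-\gamma_tg(\tilde x)\big).
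$$
Here $g(z)=h+\frac1n\sum_i\mathrm{clip}(F_{\xi_i}(z)-h_i,\lambda)$ uses fresh samples. Stop when $\|x^+-a_t\|\ge\rho$ (an *exit*), or after $T$ steps.
4. Let $\bar x_t$ be the average of the starting points of these steps. Let $a_{t+1}$ be the midpoint of $a_t$ and the last iterate.

The stage returns $\mathrm{med}(\bar x_1,\dots,\bar x_N)$. The next stage starts there, with $R$ halved.

**Theorem 2.3 (convergence of Anchored-clipped-SEG).** Let Assumptions 1.1–1.3 hold. Put $J=\lceil\log_2(R/\sqrt\varepsilon)\rceil$ and $A=\ln(5J/\beta)$. With the parameters (8), $J$ stages solve the problem in

$$
\mathcal O\left(\Big[\kappa+\Big(1+\frac\kappa n\Big)\ln(n+\kappa)+\Big(1+\sqrt{\frac\kappa n}\Big)A\Big]J+\frac{SA}{n}\right) \tag{2}
$$

rounds.

*Sketch of the proof.* After an exit, taking the midpoint decreases a potential by $\rho^2/2$, so about $R^2/\rho^2$ phases suffice. A phase with wrong shifts costs only $\mathcal O(\rho R)$, so about $R/\rho$ of them are tolerable. The shifts then contribute about $AR/\rho$ rounds, and clipping at level $L\rho$ contributes about $A\kappa\rho/(nR)$. The two balance at $\rho=R\sqrt{n/\kappa}$. See Appendix D.

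**Corollary 2.4 (minimax complexity).** The least budget sufficient for all instances satisfying Assumptions 1.1–1.3, in all dimensions, is

$$
\widetilde\Theta\Big(\kappa+\big(1+\sqrt{\kappa/n}\big)\Lambda+\frac{S\Lambda}{n}\Big).
$$

The same holds if Assumption 1.4 and $\Psi\equiv0$ are added.

**Discussion of the results.** For $n\le\kappa$, the new term dominates when $\Lambda\gtrsim\sqrt{n\kappa}$ and $S\lesssim\sqrt{n\kappa}$. This is a regime of very high confidence. For example, take $\alpha=2$, $\sigma^2=\mu^2\varepsilon$ and $\beta=e^{-\kappa}$. Theorem H.4 of Gorbunov et al. (2024) then gives $\widetilde{\mathcal O}(\kappa^2)$ rounds, while the true complexity is $\widetilde\Theta(\kappa^{3/2}/\sqrt n)$. Bounded noise needs only $\widetilde{\mathcal O}(\kappa)$ rounds, by Proposition 4.1.

## 3 On the Structure of the Proofs

The lower bound rests on Lemma 2.1. For a fixed $y$, sparse continuous selection is easy: scan the coordinates in random order and keep the increments of the running maximum. An adaptive method can learn the order and defeat this rule. We therefore prepare $K$ independent orders, and use one that comes just after the last order defeated by $y$. Each query then reveals at most one new order.

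This choice must itself be continuous and sparse. We arrange that the suitable orders have a unimodal score, and we prefer indices divisible by larger powers of two. Only $\mathcal O(\log K)$ orders are then active at any point.

The upper bound combines a deterministic potential argument with three concentration events. We treat the sum of squared errors as the squared norm of one vector martingale, so no induction over workers is needed.

## 4 Extensions and Limitations

**Bounded noise.** We include the following standard estimate to make the separation explicit.

**Proposition 4.1.** Let Assumptions 1.1–1.3 hold, and let $\|F_{\xi_i}(x)-F_i(x)\|\le\sigma$ almost surely. Then $\mathcal O\big(\kappa J+\frac{\sigma^2A}{n\mu^2\varepsilon}\big)$ rounds suffice, with $J$ and $A$ as in Theorem 2.3.

**Local assumptions.** Gorbunov et al. (2024) impose their assumptions only on a ball. Likewise, Theorem 2.3 holds when Assumptions 1.1–1.3 are imposed only on $B_{3R}(x^*)$, if the method is run with $2L$ in place of $L$ (Appendix D.3).

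**What is not proved.** Our bounds differ by logarithmic factors. Theorem 2.2 makes no claim about monotone operators or minimization problems. For star-cocoercive operators that are not Lipschitz, our lower bound applies, but we do not prove a matching upper bound.

## References

- O. Ben-Eliezer, R. Jayaram, D. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. PODS, 2020.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.
- G. Even, Z. Lotker, D. Ron, S. Smorodinsky. Conflict-free colorings of simple geometric regions with applications to frequency assignment in cellular networks. *SIAM J. Comput.*, 2003.
- R. Gao, M. Roghani, A. Rubinstein, A. Saberi. Hardness of approximate Sperner and applications to envy-free cake cutting. arXiv:2409.15713, 2024.
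- E. Gorbunov, M. Danilova, D. Dobre, P. Dvurechensky, A. Gasnikov, G. Gidel. Clipped stochastic methods for variational inequalities with heavy-tailed noise. NeurIPS, 2022.
- E. Gorbunov, A. Sadiev, M. Danilova, S. Horváth, G. Gidel, P. Dvurechensky, A. Gasnikov, P. Richtárik. High-probability convergence for composite and distributed stochastic minimization and variational inequalities with heavy-tailed noise. ICML, 2024. arXiv:2310.01860.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- G. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 1976.
- Z. Liu. Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: A refined analysis. ICLR, 2026.
- A. Nazin, A. Nemirovsky, A. Tsybakov, A. Juditsky. Algorithms of robust stochastic optimization based on mirror descent method. *Autom. Remote Control*, 2019.
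- A. Nekrasova et al. Weak-$L^\alpha$ noise, strong guarantees: Gradient clipping under affine heavy tails. arXiv:2610.28107, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- T. D. Nguyen, T. H. Nguyen, A. Ene, H. L. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tailed noise. NeurIPS, 2023.
- T. Pethick, W. Xie, V. Cevher. Stable nonconvex-nonconcave training via linear interpolation. NeurIPS, 2023.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- R. Rivest, A. Meyer, D. Kleitman, K. Winklmann, J. Spencer. Coping with errors in binary search procedures. *J. Comput. Syst. Sci.*, 1980.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.
- A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: The case of unbounded variance. ICML, 2023.
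- H. Zhang et al. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260, 2026.
- J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.

## Appendix A. Extra Related Work

**Ingredients of the lower bound.** Counting the answers that contradict each candidate comes from searching with lies (Rivest et al., 1980). Revealing one hidden object per query is the zero-chain principle (see Carmon et al., 2020). Passing to a fresh random copy resembles sketch switching (Ben-Eliezer et al., 2020), although our rule must be memoryless and Lipschitz. The power-of-two rule is the standard unique-maximum coloring of intervals (see Even et al., 2003).

**Ingredients of the method.** The inner step is the extragradient step of Korpelevich (1976), with the worker-side clipped differences of Gorbunov et al. (2024). Truncation around a robust estimate at a reference point appears in Nazin et al. (2019). The med rule is due to Nemirovski and Yudin (1983). The midpoint update is Krasnoselskii–Mann averaging, as used in Lookahead methods (see Pethick et al., 2023).

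## Appendix B. Auxiliary and Technical Results

**Lemma B.1** (Sadiev et al., 2023, Lemma 5.1). Let $\mathbb EX=x$, $\|x\|\le\lambda/2$ and $\mathbb E\|X-x\|^\alpha\le\sigma^\alpha$. Then $\tilde X=\mathrm{clip}(X,\lambda)$ satisfies

$$
\|\tilde X-\mathbb E\tilde X\|\le2\lambda,\qquad\|\mathbb E\tilde X-x\|\le2^\alpha\sigma^\alpha\lambda^{1-\alpha},\qquad\mathbb E\|\tilde X-\mathbb E\tilde X\|^2\le18\sigma^\alpha\lambda^{2-\alpha}.
$$

**Lemma B.2** (Pinelis, 1994, Theorem 3.4 in Bernstein form, and Theorem 3.5). Let $X_1,X_2,\dots$ be martingale differences in a Euclidean space, and let $X^*=\sup_k\|\sum_{l\le k}X_l\|$.

(a) If $\|X_l\|\le c$ and $\sum_l\mathbb E_{l-1}\|X_l\|^2\le V$ almost surely, then $\mathbb P\{X^*\ge u\}\le2\exp\big(-\frac{u^2}{2V+2cu/3}\big)$.

(b) If $\|X_l\|\le c_l$ almost surely for constants with $\sum_lc_l^2\le V$, then $\mathbb P\{X^*\ge u\}\le2\exp(-u^2/(2V))$.

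**Lemma B.3.** If more than half of $z_1,\dots,z_b$ lie in $B_u(z)$, then their med lies in $B_{3u}(z)$.

*Proof.* The minimal radius is at most $2u$. The corresponding ball shares a point with $B_u(z)$, because both contain a majority. ∎

**Lemma B.4.** The Student density $\varphi(t)=\frac2\pi(1+t^2)^{-2}$ has mean $0$ and variance $1$, and $\varphi(t-\Delta)\ge(1+|\Delta|)^{-4}\varphi(t)$ for all $t,\Delta$.

*Proof.* Both $\int(1+t^2)^{-2}dt$ and $\int t^2(1+t^2)^{-2}dt$ equal $\pi/2$. Also,

$$
\sqrt{1+(t-\Delta)^2}\le\sqrt{1+t^2}+|\Delta|\le(1+|\Delta|)\sqrt{1+t^2}.\qquad∎
$$

## Appendix C. Missing Proofs for the Lower Bounds

### C.1 Proof of Lemma 2.1

**One random order.** For a permutation $\pi$ of $[m]$ and $y\in[0,1]^m$, set

$$
P_i^\pi(y)=\Big(y_i-\max_{l:\,\pi(l)<\pi(i)}y_l\Big)_+ . \tag{3}
$$

These numbers sum to $\max_iy_i$. Each is $2$-Lipschitz for $\|\cdot\|_\infty$ and vanishes when $y_i=0$.

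Fix $y$, break ties between its entries in a fixed way, and let $\pi$ be uniform. Nonzero entries of $P^\pi(y)$ occur only at records of the scanned sequence. The record indicators are independent with means $1,\frac12,\dots,\frac1m$. Hence their sum $Q$ satisfies $\mathbb E2^Q=\prod_{i\le m}(1+1/i)=m+1$, and Markov's inequality gives

$$
\mathbb P\{P^\pi(y)\text{ has more than }s\text{ nonzero entries}\}\le m2^{-s}. \tag{4}
$$

**Many orders.** Draw independent uniform permutations $\pi_1,\dots,\pi_K$. For $y\in Y$ define

$$
v_i^k(y)=\Big(P_i^{\pi_k}(y)-\frac1{4s}\Big)_+,\qquad\delta_k(y)=\big[\,3-4\|v^k(y)\|_1\big]_0^2 .
$$

The vector $v^k$ always has $\ell_1$-norm at most $1$ and at most $4s$ nonzero entries. If $P^{\pi_k}(y)$ has at most $s$ nonzero entries, then $\|v^k\|_1\ge3/4$ and $\delta_k=0$. If $\delta_k<2$, then $\|v^k\|_1>1/4$.

Put

$$
M_0=2,\qquad M_k=\max_{l\ge k}\delta_l,\qquad t_k=\min\{1,\;M_{k-1},\;2-M_k\}\quad(k\in[K]).
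$$

The sequence $M_k$ is nonincreasing. Therefore $t_l\ge\min\{t_k,t_{k'}\}$ whenever $k<l<k'$.

Let $\nu(k)$ be the exponent of $2$ in $k$. It takes $D=\lfloor\log_2K\rfloor+1\le s$ values on $[K]$. Define

$$
\bar t_h=\max\{t_l:\nu(l)\ge h\},\qquad c_k=\big(t_k-\bar t_{\nu(k)+1}\big)_+,\qquad w=\sum_{k=1}^Kc_kv^k .
$$

**Properties 1 and 2.** Suppose $k<k'$ and $\nu(k)=\nu(k')=h$. The index $k+2^h$ lies between them and has a larger exponent. So $\bar t_{h+1}\ge\min\{t_k,t_{k'}\}$, and at most one of $c_k,c_{k'}$ is positive.

Thus at most $D$ weights are nonzero, and $\sum_{\nu(k)=h}c_k=\bar t_h-\bar t_{h+1}$. Summing over $h$ gives

$$
\sum_kc_k=\max_kt_k\le1 . \tag{5}
$$

Properties 1 and 2 follow.

**Property 3.** Let $u=\|y-y'\|_\infty$. The vectors $v^k(y)$ and $v^k(y')$ differ in at most $8s$ entries, so their $\ell_1$-distance is at most $16su$. Hence $\delta_k$, $M_k$, $t_k$ and $\bar t_h$ change by at most $64su$, and $c_k$ changes by at most $128su$. At most $2D$ of the weights change. By (5),

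$$
\|w(y)-w(y')\|_1\le256sDu+16su\le272s^2u .
$$

**Adaptive queries.** First, $\delta_K(y)=0$ implies $\|w(y)\|_1\ge1/4$. Indeed, there is then a first $k$ with $M_k\le1$, and it has $t_k=1$. So the weights sum to $1$. Whenever $c_l>0$ we have $\delta_l\le M_l<2$, and hence $\|v^l\|_1>1/4$.

Let $w^{(k)}$ be defined like $w$, but with $\delta_k,\dots,\delta_K$ replaced by $0$. This makes $t_l=c_l=0$ for $l>k$, so $w^{(k)}$ depends only on $\pi_1,\dots,\pi_k$.

Run the procedure, answering its $k$-th query $y^k$ by $w^{(k)}(y^k)$. In this run $y^k$ is independent of $\pi_k,\dots,\pi_K$. By (4), with probability at least $1-K^2m2^{-s}\ge3/4$, we have $\delta_l(y^k)=0$ for all $k\le l$. On that event $w^{(k)}(y^k)=w(y^k)$ for every $k$. By induction on $k$, this run then coincides with the true one, and all queries have $\delta_K=0$. ∎

### C.2 The hard operators

We identify $H$ with $\mathbb R^{m-1}$. For $x\in H$ put $y_i(x)=[1+2mx_i]_0^1$. Since $\max_ix_i\ge0$, we have $y(x)\in Y$. Write $w_i=w_i(y(x))$ and $q_j=\sum_{i\ne j}w_i$. Define the decoy $G$ and the operators $G_1,\dots,G_m$ on $H$ by

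$$
G(x)=2x+10m\sum_iw_iu_i,
$$

$$
G_j(x)=2(x-u_j)+2\min\{1,4q_j\}\,u_j+10m\sum_{i\ne j}w_iu_i .
$$

**Lemma C.1.** For $m\ge4$, every realization of $w$, and all $x\in H$:

(a) $G_j(u_j)=0$ and $\langle G_j(x),x-u_j\rangle\ge\|x-u_j\|^2$;

(b) $\|G_j(x)\|^2\le145m^2\langle G_j(x),x-u_j\rangle$;

(c) $G_j$ is $(81ms)^2$-Lipschitz;

(d) $G_j(x)-G(x)$ equals $u_j$ times a scalar of modulus at most $12m$. The scalar is zero if $w_j=0$ and $\|w\|_1\ge1/4$.

*Proof.* Let $z=x-u_j$, and note that $\|u_i\|\le1$. If $i\ne j$ and $w_i>0$, then $y_i>0$. Hence $\langle u_i,z\rangle=x_i+\frac1m>\frac1{2m}$. In particular $q_j=0$ at $x=u_j$, so $G_j(u_j)=0$. In general,

$$
\begin{aligned}
\langle G_j(x),z\rangle&\ge2\|z\|^2-2\min\{1,4q_j\}\|z\|+5q_j\\
&\ge\|z\|^2-\min\{1,4q_j\}^2+5q_j\ \ge\ \|z\|^2+q_j .
\end{aligned} \tag{6}
$$

This proves (a).

Next, $\|G_j(x)\|\le2\|z\|+(8+10m)q_j\le2\|z\|+12mq_j$. Therefore $\|G_j(x)\|^2\le(4+144m^2)(\|z\|^2+q_j^2)$. Together with (6) and $q_j\le1$, this gives (b).

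Since $\|y(x)-y(x')\|_\infty\le2m\|x-x'\|$, the Lipschitz constant of $G_j$ is at most

$$
2+12m\cdot272s^2\cdot2m\le(81ms)^2 .
$$

Finally, the scalar in (d) is $-10mw_j-2(1-4q_j)_+$. ∎

### C.3 Proof of Theorem 2.2

Suppose a method violates (1). We may increase its budget to the largest integer $K$ that violates (1). Then $K\le m\Lambda$, so $4mK^2\le(2\kappa\Lambda)^2\le2^s$ and Lemma 2.1 applies.

**The instances.** Let $r=3\sqrt\varepsilon\le R$ and $x^0=0$. For each realization of $w$ and each $j\in[m]$, set

$$
F_1(x)=n\mu r\,G_j(x/r),\qquad F_2=\dots=F_n=0,\qquad x^*=ru_j .
$$

Since $n\mu(81ms)^2\le L$, Lemma C.1 gives Assumptions 1.2–1.4 and $\zeta_*=0$.

Every worker adds the noise $\frac\sigma{\sqrt m}\sum_i\tau_iu_i$, where the $\tau_i$ are independent with density $\varphi$. Its variance is at most $\sigma^2$, so Assumption 1.1 holds. The replies of workers $2,\dots,n$ are pure noise. We include them in the random seed of the method.

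**Change of measure.** Let $x^k$ be the query to worker 1 in round $k$. By Lemma C.1(d), the reply in instance $j$ can be written as

$$
n\mu r\,G(x^k/r)+\frac\sigma{\sqrt m}\sum_iZ_{k,i}u_i,\qquad Z_k=\tau^k+\Delta_j(x^k)e_j ,
$$

where $\tau^k\in\mathbb R^m$ collects the noise variables of that round, and

$$
|\Delta_j|\le\frac{12m^{3/2}n\mu r}{\sigma}\le\frac{L\sqrt\varepsilon}{\sigma}.
$$

The queries and the output are functions of $(w,\text{seed},Z)$, and these functions do not depend on $j$. Let $\mathbb P_j$ be the law of this triple in instance $j$, with $w$ random. Let $\mathbb P_0$ be its law when $Z_k=\tau^k$, that is, when worker 1 uses the decoy.

Put $p=(2+L\sqrt\varepsilon/\sigma)^{-4}$ and $N_j=\#\{k:\Delta_j(x^k)\ne0\}$. Since $x^k$ is determined before $Z_k$ is drawn, Lemma B.4 gives

$$
\frac{d\mathbb P_j}{d\mathbb P_0}=\prod_{k=1}^K\frac{\varphi(Z_{k,j}-\Delta_j(x^k))}{\varphi(Z_{k,j})}\ \ge\ p^{N_j}. \tag{7}
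$$

**Counting.** Under $\mathbb P_0$, the run can be simulated with $K$ adaptive queries to $w$ and independent randomness. So, with probability at least $3/4$, all queries have $\|w\|_1\ge1/4$. On this event $\Delta_j(x^k)\ne0$ requires $w_j>0$. Property 2 then gives $\sum_jN_j\le4s^2K$.

Hence at least $m/2$ indices have $N_j\le8s^2K/m$. The balls $B_{\sqrt\varepsilon}(ru_j)$ are disjoint, so the output is wrong for at least $m/2-1\ge m/4$ of these indices. By (7),

$$
\beta\ \ge\ \frac1m\sum_{j=1}^m\mathbb P_j\{\|\hat x-ru_j\|^2>\varepsilon\}\ \ge\ \frac3{16}\,p^{8s^2K/m}.
$$

Taking logarithms yields

$$
\frac{32s^2K}{m}\ln\Big(2+\frac{L\sqrt\varepsilon}\sigma\Big)\ \ge\ \Lambda-\ln8\ \ge\ \frac\Lambda2 .
$$

This is (1), a contradiction. ∎

### C.4 Proof of Corollary 2.4

The upper bound is (2). The remaining lower bounds are of known types (Devroye et al., 2016; Zhang et al., 2022), and we verify them in our model. All instances below have $\Psi\equiv0$ and $x^0=0$, and satisfy Assumptions 1.1–1.4. Again $r=3\sqrt\varepsilon$.

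**The term $\Lambda$.** In dimension one, take $F_1(x)=\mu x\mp n\mu r$ and $F_i(x)=\mu x$ for $i\ge2$. Then $x^*=\pm r$. Let the noise be $\sigma\tau$ with $\tau\sim\varphi$.

Under the decoy $F_1(x)=\mu x$, the output is wrong for one of the two signs with probability at least $1/2$. Lemma B.4 gives $\beta\ge\frac12(1+n\mu r/\sigma)^{-4K}$. Hence $K=\widetilde\Omega(\Lambda)$. This also covers the term $\sqrt{\kappa/n}\,\Lambda$ when $m<4$ in Theorem 2.2.

**The term $S\Lambda/n$.** Let $p=(2(\mu r/\sigma)^\alpha)^{1/(\alpha-1)}=\Theta(1/S)$. If $p>1/2$, the previous bound suffices. Otherwise, let every worker return $\mu x\mp\mu r\xi/p$ with $\xi\sim\mathrm{Bernoulli}(p)$. The central $\alpha$-th moment is at most $2(\mu r)^\alpha p^{1-\alpha}=\sigma^\alpha$.

With probability $(1-p)^{nK}\ge e^{-2pnK}$, all $\xi$ vanish and the replies do not depend on the sign. So $\beta\ge\frac12e^{-2pnK}$, which gives $K=\Omega(S\Lambda/n)$.

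**The term $\kappa$.** We may assume $d=\lfloor\kappa/40\rfloor\ge1$. Draw $\chi$ uniformly from $\{\pm1\}^d$, and put

$$
u=\chi/\sqrt d,\qquad z=x-u,\qquad y_i=[1-\sqrt d\chi_ix_i]_0^1,\qquad M=\max_iy_i .
$$

Let $P=P(y)$ be (3) for the identity order, and define

$$
G_\chi(x)=2z+2Mu-4\sqrt d\sum_iP_i\chi_ie_i .
$$

If $P_i>0$, then $-\sqrt d\chi_iz_i\ge y_i$. Also $\sum_iP_iy_i\ge M^2/2$, because this is an upper Riemann sum for $\int_0^Mt\,dt$. Therefore

$$
\langle G_\chi(x),z\rangle\ge\|z\|^2+M^2,\qquad\|G_\chi(x)\|^2\le(2\|z\|+6\sqrt dM)^2\le40d\,(\|z\|^2+M^2).
$$

The map $y\mapsto P$ is continuous and piecewise linear. Its Jacobians have at most two nonzero entries, equal to $\pm1$, in each row and column. So it is $2$-Lipschitz, and $G_\chi$ is $12d$-Lipschitz. Give every worker the noiseless operator $\mu rG_\chi(x/r)$.

If $\chi_ix_i\le0$, then $y_i=1$, and the reply at $x$ depends only on $\chi_1,\dots,\chi_i$. In each round, reveal signs in order until all $n$ queries have such a revealed index, or until no signs remain. The expected number of newly revealed signs is at most $\sum_{l\ge0}\min\{1,n2^{-l}\}\le\log_2n+3$.

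Suppose $K(\log_2n+3)\le d/4$. With probability at least $1/2$, at least half of the signs remain hidden, and these are still uniform. With conditional probability at least $1/2$, at least half of them satisfy $\chi_i\hat x_i\le0$. The squared error is then at least $r^2/4>\varepsilon$. So the method fails with probability at least $1/4>\beta$. Hence $K=\widetilde\Omega(\kappa)$. ∎

## Appendix D. Missing Proofs for Anchored-clipped-SEG

### D.1 One step

The following is the usual extragradient estimate; compare Gorbunov et al. (2024, Lemma H.3).

**Lemma D.1.** Let $\eta\le1/(16L)$, $\tilde x=\mathrm{prox}_{\eta\Psi}(x-\eta\tilde g)$ and $x^+=\mathrm{prox}_{\eta\Psi}(x-\eta\hat g)$. Put $\omega=F(x)-\tilde g$ and $\theta=F(\tilde x)-\hat g$. Under Assumptions 1.2 and 1.3,

$$
\|x^+-x^*\|^2\le(1-\eta\mu)\|x-x^*\|^2+2\eta\langle\theta,x-x^*\rangle+5\eta^2(\|\theta\|^2+\|\omega\|^2).
$$

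*Proof.* Test the optimality condition for $\tilde x$ at $x^+$, and the one for $x^+$ at $x^*$. Adding them gives

$$
\begin{aligned}
2\eta\big(\langle\hat g,\tilde x-x^*\rangle+\Psi(\tilde x)-\Psi(x^*)\big)\le{}&\|x-x^*\|^2-\|x^+-x^*\|^2-\|\tilde x-x\|^2\\
&-\|x^+-\tilde x\|^2+2\eta\langle\tilde g-\hat g,x^+-\tilde x\rangle .
\end{aligned}
$$

The last line is at most $\eta^2\|\tilde g-\hat g\|^2\le3\eta^2(L^2\|\tilde x-x\|^2+\|\omega\|^2+\|\theta\|^2)$. By Assumption 1.3 and the definition of $x^*$, the left side is at least $2\eta\mu\|\tilde x-x^*\|^2-2\eta\langle\theta,\tilde x-x^*\rangle$. Now use

$$
2\|\tilde x-x^*\|^2\ge\|x-x^*\|^2-2\|\tilde x-x\|^2,\qquad2\eta\langle\theta,\tilde x-x\rangle\le2\eta^2\|\theta\|^2+\tfrac12\|\tilde x-x\|^2 .
$$

The resulting coefficient of $\|\tilde x-x\|^2$ is at most $-1+\frac3{256}+\frac18+\frac12<0$. ∎

### D.2 Proof of Theorem 2.3

A stage with radius $R$ uses

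$$
\begin{gathered}
\lambda=\max\Big\{16R\sqrt{nL\mu},\ 400\sigma,\ \Big(\frac{10^5\sigma^\alpha}{\mu R}\Big)^{\frac1{\alpha-1}}\Big\},\qquad\rho=\frac\lambda{16L},\qquad\gamma=\min\Big\{\frac1{16L},\frac{nR}{10^5\lambda A}\Big\},\\
N=\Big\lceil\frac{64R^2}{\rho^2}\Big\rceil,\qquad T=\Big\lceil\frac{1152}{\gamma\mu N}\Big\rceil,\qquad B=\Big\lfloor\frac R{12\rho}\Big\rfloor,\qquad b=\Big\lceil\ln(nN)+\frac A{B+1}\Big\rceil .
\end{gathered} \tag{8}
$$

These choices give

$$
\begin{gathered}
\frac R\rho\le\sqrt{\frac\kappa n},\qquad N\le1+\frac{64\kappa}n,\qquad NT\gamma\mu\le1200,\\
\gamma\lambda\le\rho,\qquad\sigma^\alpha\lambda^{1-\alpha}\le10^{-5}\mu R .
\end{gathered} \tag{9}
$$

We show that the stage returns a point of $B_{R/2}(x^*)$ with probability at least $1-5e^{-A}$.

**Geometry of a phase.** All anchors and outputs lie in $\operatorname{dom}\Psi$. The map $\eta\mapsto\mathrm{prox}_{\eta\Psi}(a_t-\eta h)$ is continuous and tends to $a_t$ as $\eta\to0$. So $\gamma_t$ exists. The point $p_t=\mathrm{prox}_{\gamma_t\Psi}(a_t-\gamma_th)$ satisfies $\|p_t-a_t\|\le2\rho$, with equality if $\gamma_t<\gamma$.

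We always have $\|g-h\|\le\lambda$. By nonexpansiveness, both $\tilde x$ and $x^+$ lie within $\|x-a_t\|+\rho$ of $p_t$. This has two consequences.

- All points of the phase lie in $B_{4\rho}(a_t)$, and $\|a_{t+1}-a_t\|\le2\rho$.
- If $\gamma_t<\gamma$, the first step exits. So a phase without an exit makes $T$ steps of size $\gamma$.

**Bad phases.** Call a phase *good* if $\|h_i-F_i(a_t)\|\le\lambda/4$ for all $i$, and *bad* otherwise. A single sample has error above $\lambda/12$ with probability at most $(12\sigma/\lambda)^\alpha\le0.03$. By Lemma B.3, given the past, a phase is bad with probability at most $n2^b(0.03)^{b/2}\le ne^{-b}$. A union bound over sets of $B+1$ phases gives

$$
\mathbb P\{\text{more than }B\text{ bad phases}\}\le(Nne^{-b})^{B+1}\le e^{-A}. \tag{10}
$$

**Noise in good phases.** In a good phase, every query $z$ satisfies $\|F_i(z)-h_i\|\le4L\rho+\lambda/4=\lambda/2$. So Lemma B.1 applies.

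Index the $NT$ possible steps by $k$. Call a step *active* if it is performed and its phase is good. This is determined before its samples are drawn. For an active step, let $x_k$ be its starting point, $\eta_k$ its stepsize, and $\omega_k,\theta_k$ its errors as in Lemma D.1. Let $z_k=x_k-x^*$ if this vector has norm at most $2R$, and $z_k=0$ otherwise. For inactive steps, set $\eta_k,\omega_k,\theta_k,z_k$ to zero.

Write $\omega_k=\omega_k^u+\omega_k^b$ and $\theta_k=\theta_k^u+\theta_k^b$. The superscript $b$ denotes the conditional mean given everything before the corresponding round. By Lemma B.1 and (9),

$$
\|\omega_k^b\|,\ \|\theta_k^b\|\le4\cdot10^{-5}\mu R .
$$

Each of $\eta_k\omega_k^u$ and $\eta_k\theta_k^u$ is a sum of $n$ martingale differences, one per worker. Each difference has norm at most $2\gamma\lambda/n\le2\cdot10^{-5}R/A$. Over the stage, their conditional second moments sum to at most

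$$
2nNT\cdot\frac{18\gamma^2\sigma^\alpha\lambda^{2-\alpha}}{n^2}\le36\cdot10^{-5}\,(NT\gamma\mu)\,\frac{\gamma\lambda R}n\le\frac{5\cdot10^{-6}R^2}A .
$$

We apply Lemma B.2(a) with $u=R/10$ to two martingales. The first is $\sum_k\eta_k\langle\theta_k^u,z_k\rangle/(2R)$. The second takes values in $(\mathbb R^d)^{2NT}$ and places each of $\eta_k\omega_k^u$ and $\eta_k\theta_k^u$ in its own block. With probability at least $1-4e^{-A}$,

$$
\max_l\Big|\sum_{k\le l}\eta_k\langle\theta_k^u,z_k\rangle\Big|\le\frac{R^2}5,\qquad\sum_k\eta_k^2(\|\omega_k^u\|^2+\|\theta_k^u\|^2)\le\frac{R^2}{100}. \tag{11}
$$

Let $E_k=2\eta_k\langle\theta_k,z_k\rangle+5\eta_k^2(\|\theta_k\|^2+\|\omega_k\|^2)$. On the event (11), for every $l$,

$$
\sum_{k\le l}E_k\le\frac{2R^2}5+\frac{R^2}{10}+NT\big(16\cdot10^{-5}\gamma\mu+320\cdot10^{-10}\gamma^2\mu^2\big)R^2\le R^2 . \tag{12}
$$

From now on, assume (11) and that at most $B$ phases are bad. By (10), this has probability at least $1-5e^{-A}$.

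**The potential.** Let $U=\|a-x^*\|^2+\|x-x^*\|^2$, where $a$ is the current anchor and $x$ the current iterate. Initially $U\le2R^2$. As long as $U\le4R^2$, it changes in the following three ways.

- An active step has $z_k=x_k-x^*$. By Lemma D.1, it increases $U$ by at most $E_k-\eta_k\mu\|x_k-x^*\|^2$.
- At the end of a good phase, both $a$ and $x$ move to their midpoint. This decreases $U$ by $\frac12\|x-a\|^2$, which is at least $\rho^2/2$ after an exit.
- A bad phase occurs only if $B\ge1$, so $\rho\le R/12$. At its start $x=a$ and $\|a-x^*\|\le\sqrt2R$. The anchor moves by at most $2\rho$. So the phase as a whole increases $U$ by at most $8\sqrt2\rho R+8\rho^2\le12\rho R$.

We have $12\rho RB\le R^2$. Together with (12), induction over these updates gives, after each of them,

$$
U+\sum_{\text{active }k\text{ so far}}\eta_k\mu\|x_k-x^*\|^2+\frac{\rho^2}2\,\#\{\text{completed good phases with an exit}\}\le4R^2 . \tag{13}
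$$

**The output.** We count three kinds of phases.

- There are at most $B\le B^2\le N/8$ bad phases.
- By (13), at most $8R^2/\rho^2\le N/8$ good phases have an exit.
- A good phase with no exit and $\|\bar x_t-x^*\|>R/6$ contributes at least $\gamma\mu TR^2/36\ge32R^2/N$ to (13), by Jensen's inequality. There are at most $N/8$ such phases.

Thus more than half of the points $\bar x_t$ lie in $B_{R/6}(x^*)$. By Lemma B.3, the output lies in $B_{R/2}(x^*)$.

**The number of rounds.** A stage uses at most $2NT+Nb$ rounds. By (8) and (9),

$$
NT=\mathcal O\Big(\kappa+\frac{A\lambda}{n\mu R}\Big)=\mathcal O\Big(\kappa+A\sqrt{\frac\kappa n}+\frac An\Big(\frac\sigma{\mu R}\Big)^{\frac\alpha{\alpha-1}}\Big).
$$

Since $N/(B+1)\le1+768R/\rho$, we also have

$$
Nb=\mathcal O\Big(\Big(1+\frac\kappa n\Big)\ln(n+\kappa)+\Big(1+\sqrt{\frac\kappa n}\Big)A\Big).
$$

Sum these bounds over the radii $R2^{-l}$, $l=0,\dots,J-1$. All these radii exceed $\sqrt\varepsilon$, and the terms containing $\sigma$ form a geometric series. This gives (2). The total failure probability is at most $5Je^{-A}=\beta$. ∎

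### D.3 Proofs for Section 4

**Proof of Proposition 4.1.** In a stage with radius $R$, run the extragradient method on the averaged, unclipped samples. Use

$$
\gamma=\min\Big\{\frac1{16L},\frac{n\mu R^2}{10^4\sigma^2A}\Big\},\qquad T=\Big\lceil\frac8{\gamma\mu}\Big\rceil .
$$

There is no bias. Each of the $2nT$ martingale differences has norm at most $\gamma\sigma/n$, and $2T\gamma^2\sigma^2/n\le18\cdot10^{-4}R^2/A$. So Lemma B.2(b) gives (11) with probability at least $1-4e^{-A}$.

Lemma D.1 and induction then give

$$
\|x_l-x^*\|^2+\gamma\mu\sum_{k<l}\|x_k-x^*\|^2\le2R^2\quad\text{for all }l\le T .
$$

Hence the average of $x_0,\dots,x_{T-1}$ lies in $B_{R/2}(x^*)$. Summing over $J$ stages finishes the proof. ∎

**Local assumptions.** On the success event of Appendix D.2, every query lies in $Q=B_{3R}(x^*)$. Indeed, anchors and bad phases stay within distance $\sqrt2R+R/3$ of $x^*$. Active steps have $\|x_k-x^*\|\le2R$. Since $x^*=\mathrm{prox}_{\eta_k\Psi}(x^*-\eta_kF(x^*))$, inequality (11) and the bias bound give

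$$
\|\tilde x_k-x^*\|\le(1+\gamma L)\,2R+\eta_k\|\omega_k\|\le3R .
$$

Now suppose the assumptions hold only on $Q$, and let $\Pi$ be the projection onto $Q$. Consider the oracles $F_{\xi_i}(\Pi x)+\mu(x-\Pi x)$. They satisfy Assumption 1.1 everywhere, and their means are $2L$-Lipschitz. They also satisfy Assumption 1.3: writing $x-x^*=c(\Pi x-x^*)$ with $c\ge1$, the required inner product is at least

$$
\big(c+c(c-1)\big)\mu\|\Pi x-x^*\|^2=\mu\|x-x^*\|^2 .
$$

So Theorem 2.3 applies to these oracles with $2L$ in place of $L$. On its success event the run never leaves $Q$, and it therefore coincides with the run on the original problem. ∎
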